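\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}

\title{Exact Solvability Conditions for $H_\infty$ Finite-Time Consensus Subject to Unknown Communication Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $H_\infty$ finite-time consensus of fully actuated nonlinear agents that transmit only their states, over links with unknown time-varying delays of known upper bound. The disturbance matrix is unknown but bounded. We require that undisturbed agents stay in the box spanned by the initial data, that the settling time be locally bounded, and that the attenuation hold from every agreement state. The performance signal is the one used by Sharifi (2021), $\|z\|=\|e\|^{1/(2\alpha-1)}$, where $e$ is the consensus error and $\alpha>1$. We prove that a locally bounded causal protocol meeting these requirements for all measurable delays exists if and only if the graph has a spanning tree and $\alpha\le 3/2$. A continuous protocol exists if and only if, in addition, $\alpha\ne3/2$. The conditions depend neither on the positive delay bound nor on the attenuation level, and when they hold, consensus is reached in fixed time. Memoryless protocols fail for every $\alpha>1$. If the delays are continuous in time, every $\alpha>1$ is attainable. These results are special cases of a characterization for general penalties on the consensus error.
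\end{abstract}

\section{Introduction}

Robot teams, vehicle formations and sensor networks rely on distributed protocols that bring the agents to a common state. Three demands on such a protocol often come together. Agreement should be exact after a finite time, it should survive delays in the links, and the effect of disturbances on the disagreement should be small.

The first demand is well understood when there are no delays. Finite-time and fixed-time stability are treated in \cite{bhat,polyakov}. Finite-time consensus protocols are given in \cite{cortes,wangxiao}, and a sampled fixed-time protocol for digraphs with a spanning tree is given in \cite{zhao}. An $H_\infty$ requirement is added in \cite{luo} for second-order agents.

Delays make exact convergence harder. Max-consensus is known to terminate in spite of bounded delays \cite{giannini,prakash}, although it drifts under additive noise \cite{muniraju}. Combining maximum and minimum phases removes the need for strong connectivity in round-based models \cite{tseng,charron}. For a single linear plant with a nilpotent matrix and an unknown delay, fixed-time input-to-state stability was recently obtained in \cite{zhang}. These works do not give an integral bound on the consensus error in terms of the disturbance energy.

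The closest work is \cite{sharifi}, which treats the three demands together. Its main theorem (Theorem 12 there) gives sufficient matrix inequalities for finite-time consensus with an attenuation level $\gamma>1$, measured through a signal $z$ with $\|z\|=\|e\|^{1/(2\alpha-1)}$. The graph is connected and undirected, or balanced and strongly connected. That result leaves several questions open. Its control law contains the undelayed norm of the state of the whole network. Its specification can be met with no communication, by steering every agent to the origin. Its proof uses the finite-time Razumikhin lemma of \cite{yang}, which was shown to be incorrect in \cite{efimov}. We take the model and the performance signal from \cite{sharifi}, but use none of its results.

In this paper, the protocol is required to be distributed and to keep undisturbed agents in the box spanned by the initial data. We then determine exactly when the problem has a solution. There are three contributions.
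\begin{enumerate}
\item We give a fixed-time protocol for every digraph with a spanning tree, every delay bound and every $\gamma>0$. It covers $1<\alpha\le3/2$ for arbitrary measurable delays, and every $\alpha>1$ for slowly varying delays. It needs a common clock only if the graph is not strongly connected. A leader-follower version, which uses a known spanning tree, covers every $\alpha>1$ for continuous delays.
\item We prove that $3/2$ is the exact limit when delays may jump and disturbances may act on all coordinates. No locally bounded causal protocol has a finite attenuation level for $\alpha>3/2$, whatever its memory, clocks or knowledge of the graph. No continuous one has a finite level for $\alpha=3/2$.
\item We prove that, for the same delays, memoryless protocols fail for every $\alpha>1$. On strongly connected graphs they do give fixed-time consensus with a finite gain for the classical output $z=e$.
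\end{enumerate}
The propagation of maxima and minima in our algorithm comes from \cite{cortes,giannini,tseng,charron}. The impossibility proof adapts the chain argument of the coordinated attack problem \cite{gray}, and it exploits the known fact that sampling is unbounded on $L_2$ \cite{chen}. To our knowledge, the attenuation bounds and the solvability conditions are new.

Section \ref{pre} gives the preliminaries and states the problem. The algorithms are in Section \ref{main} and the necessary conditions in Section \ref{nec}. Section \ref{ex} contains an example, and Section \ref{conc} concludes.

\section{Preliminaries}\label{pre}

\subsection{Communication Graph}

The network is a digraph on $\{1,\dots,N\}$, $N\ge2$, and $N_i$ is the set of agents from which agent $i$ receives data. A \emph{root} is an agent with a directed path to every other agent. The graph has a spanning tree if and only if the set $\mathcal R$ of roots is nonempty. In that case $D$ denotes an integer such that every root reaches every agent in at most $D$ edges. One can always take $D=N-1$.

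A set $\mathcal C$ of agents is \emph{closed} if $N_i\subseteq\mathcal C$ for all $i\in\mathcal C$. The set $\mathcal R$ is closed. A graph without a spanning tree has two disjoint nonempty closed sets, namely two source components.

\subsection{Lemmas and Definitions}

Norms are Euclidean, and $\meas$ is Lebesgue measure. A \emph{box} is a product of compact intervals, possibly degenerate. The \emph{median} of a bounded measurable function $y$ on an interval of length $h$ is
\[
\inf\{a:\ \meas\{t: y(t)\le a\}\ge h/2\}.
\]
It is $1$-Lipschitz in the supremum norm. If $y\in[a,b]$ outside a set of measure at most $h/3$, then the median lies in $[a,b]$. Medians, maxima and minima of vectors are taken coordinatewise.

\begin{definition}
A \emph{penalty} is a continuous nondecreasing function $Q:[0,\infty)\to[0,\infty)$ that vanishes only at $0$.
\end{definition}

For a continuous $\psi:[0,\infty)\to[0,\infty)$, let $\Psi(\eta)=\{\psi(\|\eta\|)\eta/\|\eta\|\}$ for $\eta\ne0$, and let $\Psi(0)$ be the closed ball of radius $\psi(0)$ about the origin. If $\psi(0)=0$, then $\Psi$ is a continuous function. Otherwise it is a sliding-mode law.

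\begin{lemma}\label{track}
Let $\eta$ be absolutely continuous, with $\eta(t)=0$ for $t\le0$ and $\dot\eta\in\omega-\Psi(\eta)$ a.e.\ on $[0,T]$, where $\omega\in L_2$. Let $W$ be a penalty and $\kappa>0$.
\begin{enumerate}
\item[(i)] If $\omega=0$, then $\eta=0$.
\item[(ii)] If $\psi^2\ge\kappa W$, then $\int_0^TW(\|\eta\|)\,dt\le\kappa^{-1}\int_0^T\|\omega\|^2dt$.
\item[(iii)] If also $W\in C^1[0,\infty)$ and $\psi\ge\kappa W'$, then for every $H>0$,
\[
\int_0^T\max_{s\in[t-H,t]}W(\|\eta(s)\|)\,dt\le\frac{1+H/4}{\kappa}\int_0^T\|\omega\|^2dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=\|\eta\|$. Almost everywhere, $\dot\sigma\le\|\omega\|-\psi(\sigma)$ where $\sigma>0$, and $\dot\sigma=0$ where $\sigma=0$. This gives (i).

Let $V=\int_0^\sigma\psi$. Where $\sigma>0$,
\[
\dot V\le\psi(\sigma)\|\omega\|-\psi(\sigma)^2\le\tfrac12\big(\|\omega\|^2-\kappa W(\sigma)\big).
\]
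The last expression also bounds $\dot V=0$ where $\sigma=0$. Integration gives (ii).

For (iii), we have $W'(\sigma)(\|\omega\|-\kappa W'(\sigma))\le\|\omega\|^2/(4\kappa)$, so $\frac{d}{dt}W(\sigma)\le\|\omega\|^2/(4\kappa)$ a.e. With $\omega=0$ at negative times, it follows that
\[
\max_{[t-H,t]}W(\sigma)\le W(\sigma(t-H))+\frac1{4\kappa}\int_{t-H}^t\|\omega\|^2ds .
\]
Integrate over $t$ and use (ii).
\end{proof}

\subsection{Model Description}

Agent $i$ has state $x_i\in\R^n$ and dynamics
\begin{equation}\label{plant}
\dot x_i=f_i(x_i)+\varphi_i(x_i)u_i+G_i(X)w,
\end{equation}
where $X$ stacks the states and $G$ stacks the blocks $G_i$. The agent measures $x_i(t)$ and receives
\[
y_{ij}(t)=x_j(t-\tau_{ij}(t)),\qquad j\in N_i .
\]
We write $y_i=(y_{ij})_{j\in N_i}$. Nothing else is transmitted, and in particular there are no time stamps.

\begin{assumption}\label{a1}
The functions $f_i$ and $\varphi_i$ are continuous and known to agent $i$, and $\varphi_i(x_i)$ is invertible.
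\end{assumption}

\begin{assumption}\label{a2}
The matrix $G$ is continuous, has any number of columns, and satisfies $\|G(X)\|\le\bar g$. Only the bound $\bar g>0$ is known. The disturbance $w$ is locally square integrable.
\end{assumption}

\begin{assumption}\label{a3}
The delays are unknown measurable functions with $0\le\tau_{ij}(t)\le d$, where $d>0$ is known. The initial history of $X$ is continuous on $[-d,0]$.
\end{assumption}

These assumptions hold throughout. The delays are \emph{slowly varying} if they are Lipschitz and $\dot\tau_{ij}\le\mu$ a.e., for a known $\mu\in[0,1)$. Setting $u_i=\varphi_i^{-1}(x_i)(v_i-f_i(x_i))$ turns \eqref{plant} into
\begin{equation}\label{int}
\dot x_i=v_i+\omega_i,\qquad \omega_i=G_i(X)w,\qquad \sum_i\|\omega_i\|^2\le\bar g^2\|w\|^2 .
\end{equation}

\begin{definition}\label{prot}
A \emph{protocol} is a family of causal, possibly set-valued, rules
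\[
v_i(t)\in\mathcal K_i\big(t;\,x_i|_{[0,t]},\,y_i|_{[0,t]}\big)
\]
with the following two properties for every $T>0$.
\begin{enumerate}
\item[(P1)] Let $y_i$ be bounded and measurable on $[0,T]$. Along every continuous path $x_i$, the rule has a measurable selection. Every continuous path on $[0,t_0]$, $0\le t_0<T$, can be continued by a solution of $\dot x_i\in\mathcal K_i$, either up to $T$ or until it becomes unbounded.
\item[(P2)] Let $U_T(R)$ be the supremum of $\|v_i(t)\|$ over all $i$, all $t\le T$ and all data with $\|x_i\|,\|y_{ij}\|\le R$ on $[0,t]$. Then $U_T(R)<\infty$ for some $R>0$.
\end{enumerate}
A protocol is \emph{continuous at rest} if $U_T(R)\to0$ as $R\to0$, for every $T$. It is \emph{memoryless} if $v_i(t)=g_i(x_i(t),y_i(t))$ for some functions $g_i$.
\end{definition}

Thus a protocol may use unlimited memory, clocks, identifiers and full knowledge of the graph. The memoryless protocols are the laws of the form (4) in \cite{sharifi}.

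\section{$H_\infty$ Consensus Control}\label{main}

The consensus error is $e=(M\otimes I_n)X$, where the rows of $M$ form an orthonormal basis of $\mathbf 1^\perp$. Its norm is the distance from $X$ to the agreement subspace. Hence
\begin{equation}\label{enorm}
\|e\|^2\le\sum_i\|x_i-c\|^2\quad\text{for all }c\in\R^n,\qquad \|x_i-x_j\|\le2\|e\| .
\end{equation}
The performance signal of \cite{sharifi} is $z=e\,(e^\top e)^{(1-\alpha)/(2\alpha-1)}$ with $\alpha>1$. It satisfies $\|z\|^2=Q_\alpha(\|e\|)$, where
\[
Q_\alpha(s)=s^{2/(2\alpha-1)} .
\]
The value $\alpha=1$ gives the classical output $z=e$. We work with an arbitrary penalty.

\begin{definition}\label{spec}
A protocol achieves \emph{$H_\infty$ finite-time consensus} with penalty $Q$ and level $\gamma$, for a class of delays, if the following hold for all $G$ as in Assumption \ref{a2}, all delays in the class, and all solutions on any interval $[0,T]$.
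\begin{enumerate}
\item If $w=0$, then $e(t)=0$ for $t\ge T_c$. Here $T_c$ is independent of the delays and bounded on bounded sets of initial histories.
\item If the initial history is a constant agreement state $\mathbf 1\otimes c$, then
\[
\int_0^TQ(\|e\|)\,dt\le\gamma^2\int_0^T\|w\|^2dt .
\]
\item If $w=0$, every $x_i(t)$ stays in the smallest box that contains the initial histories of all agents.
\end{enumerate}
The consensus is \emph{fixed-time} if one $T_c$ serves for all initial histories.
\end{definition}

Requirements 1 and 2 are those of \cite[Definition 11]{sharifi}, with the settling time locally bounded, as in the theorem of that paper, and with ``zero state'' read as zero consensus error. Requirement 3 is added. It excludes protocols that ignore the initial data and steer all agents to a preset point.

\subsection{$H_\infty$ Fixed-Time Consensus Algorithm}

Suppose that the graph has a spanning tree. Choose $h>0$, and put $\Delta=d+3h$ and $L=(D+2)\Delta$.
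\begin{itemize}
\item If the graph is strongly connected, the whole time axis is one \emph{max phase}, and $T_c=L$.
\item Otherwise, the intervals $(lL,(l+1)L]$ are max phases for even $l$ and \emph{min phases} for odd $l$, and $T_c=2L$.
\end{itemize}
Each agent has its own update instants. None precedes $h$, consecutive ones are at least $h/2$ apart, and every interval $[t,t+h]$ with $t\ge h$ contains one.

Agent $i$ keeps a right-continuous, piecewise constant target $r_i$. It equals $x_i(0)$ at all times before the first update, including negative times. At an update instant $s$, the agent computes the median $\hat y_{ij}(s)$ of $y_{ij}$ over $[s-h,s]$ for each $j\in N_i$, and sets
\begin{equation}\label{update}
r_i(s)=\begin{cases}
\max\{r_i(s^-),\ \hat y_{ij}(s):j\in N_i\}&\text{in a max phase},\\
\min\{r_i(s^-),\ \hat y_{ij}(s):j\in N_i\}&\text{in a min phase}.
\end{cases}
\end{equation}
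The control tracks a moving average of the target:
\begin{equation}\label{control}
\rho_i(t)=\frac1h\int_{t-h}^tr_i(s)\,ds,\qquad v_i\in\dot\rho_i-\Psi(x_i-\rho_i).
\end{equation}
The tracking error $\eta_i=x_i-\rho_i$ satisfies
\begin{equation}\label{eta}
\dot\eta_i\in\omega_i-\Psi(\eta_i),\qquad\eta_i(0)=0 .
\end{equation}
We set $\eta_i=0$ at negative times.

Between update instants the references $\rho_i$ are known in advance. The map $\Psi$ is upper semicontinuous with compact convex values, and $\frac{d}{dt}\|\eta_i\|\le\bar g\|w\|$. Hence solutions exist for all time and (P1) holds. Property (P2) is clear. If $\psi(0)=0$, the control depends continuously on the data in the supremum norm, and the protocol is continuous at rest.

\begin{theorem}\label{thm1}
Let the graph have a spanning tree, let $Q$ be a penalty, and let $\gamma>0$. Put
\[
C=\sqrt{nN}\,\big(1+N(1+4T_c/h)\big).
\]
Let $W$ be a penalty with $W(s)\ge Q(Cs)$, and let $\psi^2\ge\kappa W$. Then \eqref{update}--\eqref{control} achieves $H_\infty$ fixed-time consensus with penalty $Q$, level $\gamma$ and settling time at most $T_c$ in each of the following cases.
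\begin{enumerate}
\item[(a)] The delays are arbitrary, $W\in C^1[0,\infty)$, $\psi\ge\kappa W'$, and $\kappa\ge\bar g^2(1+T_c)/\gamma^2$.
\item[(b)] The delays are slowly varying, and $\kappa\ge\dfrac{\bar g^2}{\gamma^2}\Big(1+\dfrac{12NT_c}{h(1-\mu)}\Big)$.
\end{enumerate}
In both cases, for every initial history and every $T\ge T_c$,
\begin{equation}\label{forget}
\int_{T_c}^TQ(\|e\|)\,dt\le\gamma^2\int_0^T\|w\|^2dt .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Reading errors.} For an update $(i,s)$ and $j\in N_i$, let $\nu_{ij}(s)$ be the least $\nu\ge0$ such that
\[
\meas\{t\in[s-h,s]:\ \|\eta_j(t-\tau_{ij}(t))\|>\nu\}\le h/3 .
\]
By minimality, $\|\eta_j(t-\tau_{ij}(t))\|\ge\nu_{ij}(s)$ on a subset of $[s-h,s]$ of measure at least $h/3$. Therefore
\begin{equation}\label{nu}
\nu_{ij}(s)\le\max_{[s-h-d,s]}\|\eta_j\|,\qquad
W(\nu_{ij}(s))\le\frac3h\int_{s-h}^sW\big(\|\eta_j(t-\tau_{ij}(t))\|\big)\,dt .
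\end{equation}
Put $\nu(i,s)=\max_{j\in N_i}\nu_{ij}(s)$, with value $0$ if $N_i$ is empty. Let $S(t)$ be the sum of $\nu(i,s)$ over all updates of all agents with $s\le t$.

In Steps 1--3 we fix one coordinate and put $b=d+2h$. For $\sigma\in[s-h-d,s]$, the value $\rho_j(\sigma)$ is an average of values of $r_j$ on $[s-b,s)$. The identity $x_j(\sigma)=\rho_j(\sigma)+\eta_j(\sigma)$ holds if $\sigma\ge0$, and for all $\sigma$ if the initial history is constant. The property of the median then gives
\begin{equation}\label{read}
\min_{[s-b,s)}r_j-\nu(i,s)\ \le\ \hat y_{ij}(s)\ \le\ \max_{[s-b,s)}r_j+\nu(i,s).
\end{equation}
This holds for updates with $s\ge d+h$, and for all updates if the initial history is constant.

\emph{Step 2: Persistence and propagation.} Let $c$ be a constant. We use two facts.

(A) Let $\mathcal C$ be closed, and let \eqref{read} hold for the updates after $t_1$. If $r_i\ge c-S$ on $[t_1-b,t_1]$ for all $i\in\mathcal C$, then the same holds for all later times. The analogous statement holds for $r_i\le c+S$.

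This follows by induction over the update instants. At an update $(i,s)$ with $i\in\mathcal C$, \eqref{read} gives $\hat y_{ij}(s)\ge c-S(s^-)-\nu(i,s)\ge c-S(s)$. Also $r_i(s^-)\ge c-S(s)$. Both rules in \eqref{update} preserve this bound. The upper bound is symmetric.

(B) Let $(t_1,t_2]$ lie in a max phase, with $t_1\ge0$ and $t_2\ge t_1+\Delta$. If $j\in N_i$ and $r_j\ge c-S$ on $[t_1,t_2]$, then $r_i\ge c-S$ on $[t_1+\Delta,t_2]$. The analogous statement holds for $r\le c+S$ in a min phase.

Indeed, agent $i$ updates at some $s\in[t_1+b,t_1+\Delta]$. By \eqref{read}, $r_i(s)\ge\hat y_{ij}(s)\ge c-S(s)$. Both $r_i$ and $S$ are nondecreasing on $[s,t_2]$, which proves the claim.

\emph{Step 3: One cycle.} Let $t_0\ge0$ be arbitrary in the strongly connected case, and a multiple of $2L$ otherwise. Define
\[
\Sigma(t)=S(t)-S(t_0),\qquad x^*=\max_{j\in\mathcal R}r_j(t_0+\Delta).
\]
All targets are nondecreasing on $[t_0,t_0+L]$, so $r_j\le x^*$ on $[t_0,t_0+\Delta]$ for every root $j$. By (A) with $\mathcal C=\mathcal R$,
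\begin{equation}\label{roots}
r_j(t)\le x^*+\Sigma(t)\qquad(j\in\mathcal R,\ t\ge t_0).
\end{equation}
Some root satisfies $r_j\ge x^*$ on $[t_0+\Delta,t_0+L]$. Applying (B) at most $D$ times along paths from this root gives $r_i\ge x^*-\Sigma$ on $[t_0+L-\Delta,t_0+L]$ for every agent $i$. By (A), this bound holds at all later times.

If the graph is strongly connected, every agent is a root, and \eqref{roots} is the matching upper bound. Otherwise, apply (B) in the min phase $(t_0+L,t_0+2L]$, starting from \eqref{roots}. This gives $r_i\le x^*+\Sigma$ on $[t_0+2L-\Delta,t_0+2L]$ for every $i$, and (A) extends the bound to later times. In both cases $|r_i(t)-x^*|\le\Sigma(t)$ for $t\ge t_0+T_c-\Delta$. Since $\Sigma$ is nondecreasing and $h\le\Delta$,
\begin{equation}\label{cycle}
|\rho_i(t)-x^*|\le S(t)-S(t_0)\qquad(t\ge t_0+T_c).
\end{equation}

\emph{Step 4: The undisturbed system.} If $w=0$, Lemma \ref{track}(i) gives $x_i=\rho_i$ for $t\ge0$, and $S=0$. Requirement 1 is then \eqref{cycle} with $t_0=0$. Medians, maxima, minima and averages of points of a box lie in that box. Requirement 3 follows by induction over the updates.

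\emph{Step 5: Attenuation.} For $t\ge T_c$, choose $t_0$ as in Step 3 with $T_c\le t-t_0\le2T_c$. The interval $(t-2T_c,t]$ contains at most $N(1+4T_c/h)$ updates. Applying \eqref{cycle} in each coordinate and using \eqref{enorm}, we obtain
\begin{equation}\label{point}
\|e(t)\|\le C\max\Big\{\max_j\|\eta_j(t)\|,\ \max_{(i,s):\,t-2T_c<s\le t}\nu(i,s)\Big\}.
\end{equation}
If the initial history is $\mathbf 1\otimes c$, then (A) with $t_1=0$ shows that every coordinate of $\rho_i(t)-c$ is at most $S(t)$ in modulus. So in that case \eqref{point} also holds for $0\le t<T_c$.

Write $W_j(t)=W(\|\eta_j(t)\|)$. In case (a), \eqref{point} and the first bound in \eqref{nu} give
\[
Q(\|e(t)\|)\le\sum_j\max_{[t-3T_c,t]}W_j .
\]
By Lemma \ref{track}(iii) and \eqref{int}, the integral of the right side over $[0,T]$ is at most $\kappa^{-1}(1+T_c)\bar g^2\int_0^T\|w\|^2dt$.

In case (b), \eqref{point} gives
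\[
Q(\|e(t)\|)\le\sum_jW_j(t)+\sum_{(i,s):\,t-2T_c<s\le t}W(\nu(i,s)).
\]
Each time belongs to at most two windows $(s-h,s]$ of a given agent, and the map $t\mapsto t-\tau_{ij}(t)$ has derivative at least $1-\mu$. The second bound in \eqref{nu} therefore yields
\[
\sum_{(i,s):\,s\le T}W(\nu(i,s))\le\frac{6N}{h(1-\mu)}\sum_j\int_0^TW_j\,dt .
\]
Each update contributes for times $t$ in an interval of length $2T_c$. Hence the integral over $[0,T]$ of the bound on $Q(\|e(t)\|)$ is at most
\[
\Big(1+\frac{12NT_c}{h(1-\mu)}\Big)\sum_j\int_0^TW_j\,dt .
\]
Lemma \ref{track}(ii) and \eqref{int} bound this by $\gamma^2\int_0^T\|w\|^2dt$. Requirement 2 and \eqref{forget} follow in both cases.
\end{proof}

\begin{remark}\label{explicit}
For $Q_\alpha$, put $p=1/(2\alpha-1)$ and $W(s)=(Cs)^{2p}$. In case (a) one can take
\begin{equation}\label{psi}
\psi(s)=2p\kappa C^{2p}s^{2p-1}+\sqrt\kappa\,C^ps^p ,
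\end{equation}
provided that $2p\ge1$, that is, $\alpha\le3/2$. The law is continuous for $\alpha<3/2$ and has a sliding-mode term for $\alpha=3/2$. In case (b) the second term alone suffices, for every $\alpha>1$. Case (b) includes constant non-uniform delays.
\end{remark}

\begin{remark}
On a strongly connected graph all agents run the same rule, with no identifiers and no common clock. The numbers $N$, $D$ and $d$ enter only through $\psi$, and convergence by the time $T_c$ holds for every $\psi$. On other graphs with a spanning tree, the agents need a common clock and the bounds $D$ and $d$, but they need not know which agents are roots.

Assumption \ref{a2} bounds $G$ itself, while \cite{sharifi} bounds only $(M\otimes I_n)G$. Constant and bounded state-dependent matrices, the two cases named there, are covered.
\end{remark}

\subsection{Leader-Follower Fixed-Time Consensus}

With a designated leader, continuity of the delays is enough to handle every penalty, and no bound on their rate is needed. Fix a spanning tree of depth at most $D$ with root $1$, and let $\pi(i)$ be the parent of agent $i\ne1$. The leader keeps $r_1\equiv x_1(0)$. A follower starts with $r_i=x_i(0)$. At each multiple $s$ of $h$ with $s\ge d+2h$, it sets
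\begin{equation}\label{follow}
r_i(s)=\text{the point nearest to $x_i(0)$ in the smallest box containing } y_{i\pi(i)}\big([s-d-2h,\,s]\big).
\end{equation}
All agents apply \eqref{control}. As before, this defines a protocol, and \eqref{eta} holds.

\begin{theorem}\label{thm2}
Let $Q$ be any penalty and $\gamma>0$. Put $W(s)=Q(\sqrt N(D+1)s)$ and $\psi=\sqrt{\kappa W}$, with $\kappa\ge\bar g^2(D+1)/\gamma^2$. For continuous delays, the protocol \eqref{control}, \eqref{follow} achieves $H_\infty$ fixed-time consensus with penalty $Q$ and level $\gamma$. If $w=0$, all states equal $x_1(0)$ for $t\ge D(2d+4h)$.
\end{theorem}

\begin{proof}
Let $w=0$, so that $x_i=\rho_i$. Requirement 3 follows by induction over the updates. Suppose that $x_{\pi(i)}\equiv x_1(0)$ from time $t_0\ge0$ on. Then the box in \eqref{follow} is the single point $x_1(0)$ for $s\ge t_0+2d+2h$, so $x_i\equiv x_1(0)$ from time $t_0+2d+4h$ on. Induction along the tree gives the settling time.

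Now let the initial history be $\mathbf 1\otimes c$, and put $b=d+2h$. The value $\rho_i(t)$ is an average of points that equal either $c$ or $r_i(s)$ for an update instant $s\in(t-2h,t]$. As $t'$ runs through $[s-b,s]$, the continuous function $t'-\tau_{i\pi(i)}(t')$ takes every value in $[s-b,s-d]$. This interval contains $t-b$. Hence the box in \eqref{follow} contains $x_{\pi(i)}(t-b)$, and so $\|r_i(s)-c\|\le\|x_{\pi(i)}(t-b)-c\|$. Therefore
\[
\|x_i(t)-c\|\le\|x_{\pi(i)}(t-b)-c\|+\|\eta_i(t)\| .
\]
Iterate up to the leader, for which $x_1-c=\eta_1$, and use \eqref{enorm}:
\[
Q(\|e(t)\|)\le\sum_j\sum_{l=0}^DW(\|\eta_j(t-lb)\|).
\]
Lemma \ref{track}(ii) and \eqref{int} give Requirement 2.
\end{proof}

\section{Limits of $H_\infty$ Finite-Time Consensus}\label{nec}

\subsection{Necessary and Sufficient Conditions}

The obstruction behind the value $3/2$ is the following. Against a bounded control, a disturbance can move an agent quickly through a segment of length $\delta$ with energy $O(\delta)$. For a time of order $d$ afterwards, the delays can present any point of that segment to the neighbors. If this causes an error of order $\delta$, then $Q(\delta)=O(\delta)$ is necessary. However, a protocol with memory can detect such a disturbance and react to it. The proof below shows that no reaction helps.

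\begin{theorem}\label{thm3}
Suppose that a protocol achieves $H_\infty$ finite-time consensus, with penalty $Q$ and some finite level $\gamma$, for all piecewise continuous delays with values in $[0,d]$. Then the following hold, with limits taken as $s\to0$.
\begin{enumerate}
\item[(a)] The graph has a spanning tree. For this, the constant delay $d$ suffices.
\item[(b)] $Q(s)=O(s)$.
\item[(c)] $Q(s)=o(s)$ if the protocol is continuous at rest.
\item[(d)] $Q(s)=O(s^2)$ if the protocol is memoryless.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bi$ be the first unit vector of $\R^n$. If $w=0$ and all delays equal $d$, the received signals on each interval $[ld,(l+1)d]$ are known in advance. By (P1), a solution can then be built step by step and agent by agent, and Requirement 3 excludes blow-up. In particular, by Requirement 3, each constant agreement state is a solution.

\emph{Proof of (a).} If there is no spanning tree, take two disjoint nonempty closed sets. Keep one at $0$ and the other at $\bi$, and build the trajectories of the remaining agents step by step. This solution violates Requirement 1.

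\emph{A reference solution.} Take $G=\bar gI$ and put $\Gamma=\gamma^2/\bar g^2$. The signals $\omega_i$ in \eqref{int} can now be chosen freely, and Requirement 2 reads
\begin{equation}\label{gain}
\int Q(\|e\|)\,dt\le\Gamma\sum_i\int\|\omega_i\|^2dt .
\end{equation}
Let $T_c>0$ be a settling time valid for all histories with values in the unit ball. Put $\ell=d/2$, and fix an integer $m$ with $T:=m\ell\ge T_c+2\ell$. For $0<\delta\le1$, let $\mathcal I$ be the segment from $0$ to $\delta\bi$.

Put $c_1=0$ and $c_i=\delta\bi$ for $i\ge2$. Give agent $i$ a continuous history in $\mathcal I$ with the values $0$, $\delta\bi$ and $c_i$ at the times $-\ell$, $-\ell/2$ and $0$, respectively. For $0\le t<\ell$, choose the delays so that $t-\tau_{ij}(t)$ equals $-\ell$ if $i=1$, and $-\ell/2$ otherwise. For $t\ge\ell$, let all delays equal $d$. The stepwise construction gives an undisturbed solution $\bar x_i$ on $[0,T]$, with piecewise continuous received signals $\bar y_{ij}$, such that
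\begin{equation}\label{ref}
\bar x_i(t),\,\bar y_{ij}(t)\in\mathcal I,\qquad \bar y_{ij}=c_i\ \text{ on }[0,\ell),\qquad \bar x_1=\bar x_2\ \text{ on }[T_c,T].
\end{equation}

\emph{Proof of (b) and (c).} Fix $R,U>0$ with $U_T(R)\le U$. We shall show that
\begin{equation}\label{goal}
\limsup_{s\to0}\frac{Q(s)}s\le\frac{768\,\Gamma Nm^3U}{\ell}.
\end{equation}
This gives (b). It also gives (c), because in that case $U$ can be taken arbitrarily small, while $m$ does not depend on $R$ or $U$.

Define
\[
E=12\,\Gamma NmU\delta,\qquad F(\theta)=\frac{2mE}{Q(\theta/(4m))}.
\]
For all sufficiently small $\delta$,
\begin{equation}\label{small}
\delta\le R/4,\qquad 3\delta/U\le\ell/2,\qquad F(R/4)<R/(2U).
\end{equation}
Fix such a $\delta$ and suppose, for a contradiction, that
\begin{equation}\label{contra}
F(\delta/4)<\ell/2 .
\end{equation}

On $[T-2\ell,T]$ we have $\|\bar x_1-c_1\|+\|\bar x_2-c_2\|\ge\delta$. So there is an agent $a\in\{1,2\}$ such that, with $\xi=\bar x_a$ and $c=c_a$,
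\begin{equation}\label{moves}
\meas\{t\le T:\ \|\xi(t)-c\|\ge\delta/2\}\ge\ell .
\end{equation}

\emph{Step 1: Runs.} A \emph{run} is a trajectory of one agent on its own, started at $c$, with prescribed received signals in $\mathcal I$. Divide $[0,T]$ into the slots $J_l=[l\ell,(l+1)\ell]$, $0\le l<m$. Some slots are declared \emph{swept}.

In a swept slot, we wait for the first time in the first half of the slot at which $\|x_i\|\le2\delta$. We then move the state at speed $U$ along straight lines, first to $0$ and then to $\delta\bi$. This is done with the disturbance $\omega_i=\dot x_i-v_i$, where $v_i$ is a measurable selection of the control along this path. At all other times $\omega_i=0$, and the run is continued by (P1).

A run is \emph{stopped} when $\|x_i\|$ reaches $R$, or at the midpoint of a swept slot in which no sweep has begun. Until it is stopped, $\|v_i\|\le U$ and $\|\dot x_i\|\le U$. A sweep lasts at most $3\delta/U\le\ell/2$, so it ends within its slot. It visits every point of $\mathcal I$, and its energy is at most $(2U)^2\cdot3\delta/U=12U\delta$.

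Fix the following runs once and for all.
\begin{itemize}
\item For $1\le k\le m$, $A_k$ is a run of agent $a$ with received signals $\bar y_{aj}$. It coincides with $\xi$ on $[0,k\ell]$ and is swept in all slots $J_l$ with $l\ge k$. Thus $A_m=\xi$.
\item $A_*$ is the run of agent $a$ that receives the constant $c$ on every link, is never swept, and stays at $c$.
\item For $0\le k<m$, $B_k$ is a family of runs, one for each agent other than $a$, swept in every slot. These agents receive $\xi(\min\{t,k\ell\})$ on links from $a$, and the constant $c$ on all other links.
\end{itemize}
Consider the chain
\begin{equation}\label{chain}
A_m,\ B_{m-1},\ A_{m-1},\ B_{m-2},\ \dots,\ A_1,\ B_0,\ A_* ,
\end{equation}
and number its members $0,1,\dots,2m$.

\emph{Step 2: Adjacent members form a solution.} Take two adjacent members of \eqref{chain}. Let $t_1$ be the earliest stopping time of their runs, or $T$ if none is stopped. We claim that on $[0,t_1]$ they form a solution of the network with initial history $\mathbf 1\otimes c$, for suitable piecewise continuous delays. It suffices to check that each signal prescribed at time $t$ equals a value of the sender's state on $[t-2\ell,t]$.

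Let the sender differ from $a$. For $t<\ell$, the prescribed signal is $c$ by \eqref{ref}, and this is the sender's state at time $0$. For $l\ell\le t<(l+1)\ell$ with $l\ge1$, the signal lies in $\mathcal I$, and the sender passed through all of $\mathcal I$ during $J_{l-1}$.

Let the sender be $a$. For the pair $(A_*,B_0)$, both the signal and the sender's state equal $c$. In the other pairs, $B_k$ is matched with $A_k$ or $A_{k+1}$, which agrees with $\xi$ on $[0,k\ell]$. Use the delay $0$ for $t\le k\ell$, and the delay $t-k\ell$ for $k\ell<t<(k+2)\ell$. For $l\ell\le t<(l+1)\ell$ with $l\ge k+2$, use the sweep of agent $a$ in $J_{l-1}$.

The leg of a sweep from $0$ to $\delta\bi$ is affine in time, and the prescribed signals are piecewise continuous. Hence so are the delays, and the claim is proved.

The total disturbance energy is at most $12NmU\delta$. By \eqref{gain} and \eqref{enorm}, any two trajectories of this solution satisfy
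\begin{equation}\label{link}
\meas\{t\le t_1:\ \|x_i(t)-x_j(t)\|>2\lambda\}\le E/Q(\lambda)\qquad(\lambda>0).
\end{equation}

\emph{Step 3: Induction along the chain.} We show that no run of member $q$ is stopped, and that each of its runs $x$ satisfies
\begin{equation}\label{ind}
\meas\{t\le T:\ \|x(t)-\xi(t)\|>2q\lambda\}\le qE/Q(\lambda)\qquad(\lambda>0).
\end{equation}
This is trivial for $q=0$. Assume it for $q-1$, and pair members $q-1$ and $q$. By \eqref{link} and the triangle inequality, each run $x$ of member $q$ satisfies \eqref{ind} with $T$ replaced by $t_1$. Taking $\lambda=\theta/(4m)$ and using $q\le2m$, we get
\begin{equation}\label{Fb}
\meas\{t\le t_1:\ \|x(t)-\xi(t)\|>\theta\}\le F(\theta)\qquad(\theta>0).
\end{equation}
Suppose that one of these runs is stopped at $t_1$. Recall that $\|\xi\|\le\delta\le R/4$. There are two cases.
\begin{itemize}
\item A sweep failed to begin. Then $\|x\|>2\delta$, and so $\|x-\xi\|>\delta$, on an interval of length $\ell/2$. This contradicts \eqref{Fb} and \eqref{contra}.
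\item $\|x(t_1)\|=R$. The run started at $c$ and has speed at most $U$. Hence $\|x\|>R/2$, and so $\|x-\xi\|>R/4$, on $(t_1-R/(2U),t_1]$. This contradicts \eqref{Fb} and \eqref{small}.
\end{itemize}
So no run is stopped, $t_1=T$, and the induction is complete.

For the last member $A_*\equiv c$, \eqref{Fb} and \eqref{contra} give $\meas\{t\le T:\|\xi-c\|>\delta/4\}<\ell/2$. This contradicts \eqref{moves}. Thus \eqref{contra} fails for all small $\delta$, that is,
\[
Q\Big(\frac{\delta}{16m}\Big)\le\frac{48\,\Gamma Nm^2U\delta}{\ell}.
\]
This proves \eqref{goal}.

\emph{Proof of (d).} Agreement states are solutions, so $g_i(c,\dots,c)=0$ for every $c$. Starting from $s_0=0$, let $s_{k+1}$ minimize
\[
\Lambda_k(t)=\|\bar x_1(t)-\bar x_1(s_k)\|+\|\bar x_2(t)-\bar x_2(s_k)\|
\]
over $[s_k+\ell/2,s_k+\ell]$. After at most $2m$ steps the sequence enters $[T_c,T]$, where $\bar x_1=\bar x_2$. By the triangle inequality, the minima up to that step sum to at least $\delta$, so one of them is at least $\delta/(2m)$. Hence there are $k$ and $a\in\{1,2\}$ with
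\[
\|\bar x_a(t)-\bar x_a(s_k)\|\ge\delta/(4m)
\]
on a subset of $[s_k,s_k+\ell]$ of measure at least $\ell/4$.

Now start the network from the zero history. During $[0,\ell]$, use zero delays and move all agents together from $0$ to $\delta\bi$ and then to $\bar x_a(s_k)$, at speed at most $2\delta/\ell$. The controls vanish, so the disturbance energy is at most $4N\delta^2/\ell$.

During $[\ell,2\ell]$, apply no disturbance. Show each agent other than $a$ the states of its neighbors at time $\ell$, so that it remains at $\bar x_a(s_k)$. Show agent $a$ the signals $\bar y_{aj}(s_k+t-\ell)$, so that it follows $\bar x_a(s_k+t-\ell)$. This is possible because every agent visited all of $\mathcal I$ during $[0,\ell]$, and $2\ell=d$. By \eqref{enorm} and \eqref{gain},
\[
\frac\ell4\,Q\Big(\frac\delta{8m}\Big)\le\frac{4\Gamma N\delta^2}{\ell},
\]
which proves (d).
\end{proof}

Combining the three theorems gives the main result.

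\begin{corollary}\label{cor}
Fix any $d>0$, any $\gamma>0$ and any penalty $Q$, and consider the problem of Definition \ref{spec}.
\begin{enumerate}
\item For arbitrary measurable delays, it has a solution if and only if the graph has a spanning tree and $Q(s)=O(s)$ as $s\to0$.
\item For the same delays, it has a solution that is continuous at rest if and only if the graph has a spanning tree and $Q(s)=o(s)$ as $s\to0$.
\item For continuous delays, it has a solution if and only if the graph has a spanning tree.
\end{enumerate}
Whenever a solution exists, there is one with fixed-time convergence. In items 2 and 3, its control can be taken continuous in the data. For $Q_\alpha$, the growth conditions in items 1 and 2 read $\alpha\le3/2$ and $\alpha<3/2$. For arbitrary measurable delays and $\alpha>1$, there is no memoryless solution.
\end{corollary}

\begin{proof}
The necessity statements follow from Theorem \ref{thm3}, and sufficiency in item 3 is Theorem \ref{thm2}.

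Suppose that $Q(s)=O(s)$, and put $\bar q(s)=\sup_{0<\sigma\le s}Q(\sigma)/\sigma$. This function is finite, nondecreasing and continuous. It extends continuously to $0$ with $\bar q(0)=\limsup_{s\to0}Q(s)/s$. Define
\[
W(s)=2C\int_0^s\bar q(2C\sigma)\,d\sigma,\qquad\psi=\kappa W'+\sqrt{\kappa W}.
\]
Then $W$ is a $C^1$ penalty. Restricting the integral to $[s/2,s]$ gives $W(s)\ge Cs\,\bar q(Cs)\ge Q(Cs)$. So Theorem \ref{thm1}(a) applies for large $\kappa$. If $Q(s)=o(s)$, then $\psi(0)=2C\kappa\bar q(0)=0$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm3}(b)--(d) uses disturbances on all coordinates, and delays that jump and may reorder the data. Assumptions \ref{a2} and \ref{a3} allow both. Item 3 of Corollary \ref{cor} shows that jumps are essential for (b) and (c). We make no impossibility claim for a known rank-deficient $G$.
\end{remark}

\subsection{Memoryless Protocols}

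The exponent $2$ in Theorem \ref{thm3}(d) is attained on strongly connected graphs. Let $\chi(s)=\sqrt s+s^2$ for $s\ge0$ and $\chi(s)=0$ for $s<0$. In each coordinate, consider the continuous max-consensus law
\begin{equation}\label{static}
v_i=\frac3h\,\chi\Big(\max_{j\in N_i}y_{ij}-x_i\Big).
\end{equation}

\begin{theorem}\label{thm4}
Let the graph be strongly connected, and put $T_m=d+D(d+h)$. For arbitrary measurable delays, \eqref{static} achieves $H_\infty$ fixed-time consensus with penalty $s^2$, level $\gamma=\bar g\sqrt N\,T_m$ and settling time at most $T_m$.
\end{theorem}

\begin{proof}
Fix a coordinate and a time $t_0\ge0$. Put
\[
\Omega(t)=\int_{t_0}^t\max_i|\omega_i|\,ds,\qquad Z=\max_j\max_{[t_0,t_0+d]}x_j .
\]
The function $Y(t)=\max_j\max_{[t_0,t]}(x_j-\Omega)$ is absolutely continuous, and $Y(t_0+d)\le Z$. For almost every $t>t_0+d$, either $Y$ is constant near $t$, or $Y=x_i-\Omega$ and $\dot Y=\dot x_i-\dot\Omega$ at $t$ for some $i$. In the second case $y_{ij}(t)\le Y(t)+\Omega(t)=x_i(t)$ for all $j\in N_i$, so $v_i=0$ and $\dot Y\le0$. Therefore $x_i\le Z+\Omega$ for all $i$ and all $t\ge t_0$.

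Since $v_i\ge0$, each $x_i+\Omega$ is nondecreasing. So some agent satisfies $x_j\ge Z-\Omega$ from time $t_0+d$ on. Suppose that agent $j$ satisfies this bound from time $t_1$ on, and that $j\in N_i$. For $t\ge t_1+d$ we have $y_{ij}\ge Z-\Omega$, so $\zeta=Z-\Omega-x_i$ obeys $\dot\zeta\le-(3/h)\chi(\zeta)$. Since $\int_0^\infty ds/\chi(s)\le3$, it follows that $\zeta\le0$ from time $t_1+d+h$ on. After at most $D$ such steps,
\[
|x_i(t)-Z|\le\Omega(t)\qquad\text{for all $i$ and all }t\ge t_0+T_m .
\]

With $w=0$ and $t_0=0$, this is Requirement 1. With $w=0$, the states are nondecreasing, and the argument for $Y$ applied with $t_0=-d$ bounds them by the maximum of the histories. This gives Requirement 3.

For a constant agreement history, extend the solution to all negative times as a constant, with $w=0$. We may then take $t_0=t-T_m$ for every $t\ge0$. Summing over coordinates and using \eqref{enorm}, \eqref{int} and the Cauchy--Schwarz inequality gives
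\[
\|e(t)\|^2\le N\,T_m\,\bar g^2\int_{t-T_m}^t\|w\|^2ds .
\]
Integration over $t$ gives Requirement 2.
\end{proof}

\section{Design Example}\label{ex}

The example in \cite{sharifi} has four mobile robots on a directed ring, which must agree on their linear and angular velocities. Thus $N=4$, $n=2$ and $D=3$. The delay is $0.1+0.25e^{-t}$ seconds, so $d=0.35$. The friction matrix is bounded by $\bar g=\sqrt2$, and $\alpha=1.2$. That paper reports $\gamma=1.5$ and a settling bound of $8.05$ s for one initial condition.

Take $h=0.05$ in Theorem \ref{thm1}(a). Then $T_c=2.5$ s, for every initial history and all measurable delays up to $0.35$ s. Any level $\gamma>0$ is guaranteed by the continuous gain \eqref{psi} with $p=5/7$, $C=805\sqrt8$ and $\kappa=7/\gamma^2$. These gains are large, because the constant $C$ was not optimized. With the same $h$, the memoryless law \eqref{static} settles within $1.55$ s, and its gain from $w$ to $e$ is at most $4.4$. All our figures are evaluations of the proved bounds, not simulation results.

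\section{Conclusions}\label{conc}

We determined when $H_\infty$ finite-time consensus, in the sense of Definition \ref{spec}, is possible for fully actuated agents with unknown bounded communication delays. For arbitrary measurable delays, the graph must have a spanning tree and the penalty must be $O(s)$ at the origin. These two conditions are also sufficient, for every delay bound and every attenuation level, and with a fixed settling time. For the fractional-power performance signal, the limit is $\alpha=3/2$. It disappears when the delays are continuous. Open problems include the least control effort needed for a given level, bounded actuators, and switching graphs.

\end{document}
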